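# Parallel Graph Trimming without Reverse Edges in Near-Linear Work and Almost Square-Root Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimming repeatedly deletes the sinks of a directed graph with $n$ vertices and $m$ edges. The AC-6-based algorithm of Guo and Sekerinski does this in $O(n+m)$ work and $O(n)$ space while reading only outgoing edges. Its depth is at least the number $\alpha$ of peeling steps, which can be $n$. Known algorithms with near-linear work and sublinear depth store the transposed graph.

We give a randomized PRAM algorithm that trims every graph in $\tilde O(n+m)$ work and $n^{1/2+o(1)}$ depth with high probability. It needs only indexed, read-only access to the successor arrays. It uses $O(n)$ words plus $O(1)$ words per worker, and its output is always correct. If $\alpha\le\sqrt n$, its expected work is $O(n+m)$ and its depth is $O((\alpha+1)\log^2 n)$ on a CRCW PRAM. The general bounds also hold for computing strongly connected components and their topological order. The main tool is a family of vertex sets, of polylogarithmic overlap, whose removal as units shortens every chain of peeling steps in an acyclic graph.

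## 1 Introduction

A vertex without outgoing edges lies on no cycle, so cycle detection and graph decomposition can discard it. Discarding it may create new sinks. *Graph trimming* continues until no sink is left.

Guo and Sekerinski [1] treat trimming as an arc-consistency problem. Their main result is a parallel algorithm based on Bessière's AC-6 [2], in which each vertex remembers one live successor. It takes $O(n+m)$ work and $O(n)$ space, and it never needs the predecessors of a vertex. The last two properties matter when the edges are computed on demand or are too numerous to copy.

The weak point is the depth. It is stated in [1] as $O(|Q_p|\,\mathit{Deg}_{in}^2)$, in terms of the workers' waiting sets and the maximum in-degree. In every execution, a vertex is removed only after all its successors have been removed. The depth is therefore at least the number $\alpha$ of peeling steps, and on a directed path it is $\Omega(n)$. We reduce the worst-case depth to $n^{1/2+o(1)}$ and keep both the space bound and the restriction to outgoing edges.

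### 1.1 An Application: Strong Components

Trimming is a common first step in computing strongly connected components (SCCs) [3]. Conversely, the trimmed graph consists of the vertices that can reach an SCC containing a cycle. One can therefore trim by combining a parallel reachability algorithm [4, 5, 6] with Schudy's SCC algorithm [7]. These algorithms search backward as well as forward. Given only successors, they must first build the transposed graph, which takes $\Omega(m)$ words.

The streaming SCC algorithm of Ghosh and Janfaza [8] uses $\tilde O(n)$ space, but it reads all edges in each of its $n^{1/2+o(1)}$ passes. Table 1 compares these methods.

| Method | Work | Worst-case depth | Space |
|---|---|---|---|
| AC-6-based [1] | $O(n+m)$ | $\Omega(n)$ | $O(n)$ |
| [5] with [7] | $\tilde O(n+m)$ | $n^{1/2+o(1)}$ | $\tilde O(n+m)$ |
| [6] with [7] | $\tilde O(n+m)$ | $n^{1/2+o(1)}$ if sparse, $n^{0.136}$ if $m=\Theta(n^2)$ | $\tilde O(n+m)$ |
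| Streaming [8] | $mn^{1/2+o(1)}$ edge reads | $n^{1/2+o(1)}$ passes | $\tilde O(n)$ |
| This paper | $\tilde O(n+m)$ | $n^{1/2+o(1)}$ | $O(n)$ |

*Table 1. Trimming a graph given by successor arrays. The notation $\tilde O$ hides powers of $\log n$.*

### 1.2 The New Method

The usual way to accelerate reachability is to add shortcut edges. This does not suffice here, because a backward search with shortcuts still has to enumerate predecessors.

We instead find the vertices that *cannot* reach a target set, by trimming them. AC-6 does this with successors alone. To make it fast, we let an entire acyclic set die in one round, as soon as all edges leaving it lead to dead vertices. The sets come from a hierarchy of random pivots modeled on [5].

A search needs one short route to each vertex, whereas trimming must wait for all routes. We therefore prove a bound on the hierarchy that holds for all paths simultaneously. Building the hierarchy needs a topological order. We obtain one from an arbitrary order by repeatedly halving the expected number of backward edges.

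### 1.3 Contribution

Both theorems use the model of Section 2: a randomized CRCW PRAM with indexed access to read-only successor arrays. Space bounds exclude $O(1)$ words per worker.

**Theorem 1 (Trimming).** *There is a randomized algorithm that always computes the trimmed graph, uses $O(n)$ space, and has the following bounds.*

*(a) On every graph, it takes $\tilde O(n+m)$ work and $n^{1/2+O(1/\log\log n)}$ depth with high probability.*

*(b) If $\alpha\le\sqrt n$, it takes $O(n+m)$ expected work and $O((\alpha+1)\log^2 n)$ depth.*

**Theorem 2 (Decomposition).** *The SCCs, a topological order of the SCCs, and the vertices that reach or are reached from a given set can be computed in $O(n)$ space within the bounds of Theorem 1(a). The output is always correct.*

Part (a) is the main result. To our knowledge, no earlier algorithm for these problems combines near-linear work, depth $n^{1-\Omega(1)}$ and even $\tilde O(n)$ space on all graphs given by successor arrays. Part (b) is simpler. It retains linear work and removes the dependence on degrees.

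Compared with [1], the price is randomization and, when $\alpha>\sqrt n$, a polylogarithmic factor in the work. We do not optimize this factor, and we report no experiments.

Section 2 fixes the model, and Section 3 extends AC-6 to sets. Section 4 analyzes the pivot hierarchy, and Section 5 constructs it. Section 6 handles general graphs. Sections 7 and 8 contain related work and conclusions.

## 2 Preliminaries

Let $G=(V,E)$ have vertex set $\{1,\dots,n\}$, where $n\ge4$. Self-loops are allowed and parallel edges are not. Every vertex reaches itself, and so counts among its own ancestors and descendants.

**Definition (Trimmed Graph).** A *peeling step* deletes all current sinks. The *trimmed graph* is what remains when no sink is left, and $\alpha$ is the number of nonempty steps.

A vertex remains exactly when it can reach a cycle.

### 2.1 Graph Storage

We can read the out-degree of $v$ and the $i$-th successor of $v$ in constant time, as in the compressed sparse row format. The input cannot be modified.

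We represent derived graphs as *views*. The vertices of a view are disjoint subsets of $V$. The successor array of a subset is the concatenation of its members' arrays. Each entry is either translated to the subset containing its head or treated as blank, according to a test on a constant number of labels stored at its ends.

A view may have parallel edges and has at most $m$ entries. It takes $O(n)$ words. Binary search in the prefix sums of the members' degrees gives access to an entry in $O(\log n)$ time.

### 2.2 Parallel Complexity Analysis

We use an arbitrary-write CRCW PRAM with $\Theta(\log n)$-bit words. An algorithm has *work* $\mathcal W$, *depth* $\mathcal D$ and *space* $\mathcal S$ if, for every number $\mathcal P\le n^{O(1)}$ of workers, it runs in $O(\mathcal W/\mathcal P+\mathcal D)$ steps with $O(\mathcal S+\mathcal P)$ writable words. *With high probability* means with probability at least $1-n^{-\gamma}$, for any constant $\gamma$ fixed in advance.

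Concurrent accesses can be simulated by sorting, with polylogarithmic slowdown and $O(\mathcal P)$ extra words. Thus Theorems 1(a) and 2 do not depend on contention being free.

### 2.3 Parallel Primitives

*Scans.* Consider $b$ array segments of total length $M$. Using prefix sums and binary search, we give each worker an equal contiguous share of the entries. This visits all entries in $O(b+M)$ work, $O(\log n)$ depth and $O(b)$ space, without copying them. A scan can find the first entry of each segment that passes a test, or a minimum over each segment.

Scans can also list the distinct heads that pass a test. Each passing entry writes its identifier into a cell belonging to its head. The workers then count and output the entries whose writes succeeded. Finally, $O(\log n)$ scans give every vertex the minimum of the values on its *incoming* edges, by determining the minima one bit at a time.

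*Grouping.* To group $b$ items by a table index, use a concurrent write to name each index by one of its items, and sort the names. On a CRCW PRAM, $b$ integers in $\{1,\dots,b\}$ can be sorted in $O(b)$ work and space and $O(\log b)$ depth, with probability at least $1-1/b$ [9]. We stop that algorithm at its resource bounds and use merge sort if it has failed. Grouping then has $O(b)$ expected work, $O(b\log n)$ worst-case work, $O(\log^2n)$ depth and $O(b)$ space.

*Random ranks.* To order a set uniformly at random, sort independent values drawn from a large polynomial range. If there is a tie, draw all values again.

## 3 AC-6-Based Trimming of Sets

Let $F$ be $G$ or a view. A *rule* is a nonempty vertex set $T$ together with a test that *marks* some edges out of its members. The heads of the marked edges are the *exits* of the rule. A rule kills its members once all its exits are dead.

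**Algorithm 1: Set Trimming**

1. Make all vertices live. For each rule $T$ and each $v\in T$, create an active *watcher* with a pointer to the start of the array of $v$.
2. Repeat the following *round* until no vertex dies in it.
   - (a) Each active watcher searches from its pointer for the first marked entry with a live head $w$. If there is one, the watcher moves its pointer past it and sleeps in the *supporting set* of $w$. Otherwise it retires.
   - (b) Each rule whose last watcher has just retired *fires*, and its members become dead.
   - (c) The watchers sleeping on newly dead vertices become active.

#### Correctness

**Lemma 3.** *A rule fires in the first round at whose start all its exits are dead.*

*Proof.* A watcher continues beyond a marked entry only after the head of that entry has died. Hence the marked entries of a retired watcher all have dead heads. Conversely, after step (a), every watcher that has not retired sleeps on a live exit of its rule. ∎

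#### Complexities

Let $\sigma$ be the number of vertices plus the number of watchers. Let $M$ be the sum of the array lengths over all watchers. Both will be polynomial in $n$.

**Lemma 4.** *If accessing and testing an entry takes constant time, the first $t\ge1$ rounds take $O(\sigma+M)$ expected work, $O(t\log^2n)$ depth and $O(\sigma)$ space. The work is always $O((\sigma+M)\log n)$.*

*Proof.* In step (a), the active watchers simultaneously inspect consecutive windows of lengths $1,2,4,\dots$, using $O(\log n)$ scans. A search that advances its pointer by $a$ positions costs $O(1+a)$. Every activation advances the pointer or retires the watcher. So the total search cost and the number of activations are $O(\sigma+M)$.

We group the watchers going to sleep by their vertex $w$, and append each group to the supporting set of $w$. We group retiring watchers by rule to update a counter for each rule. Each rule fires at most once, and each supporting set is emptied at most once.

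Supporting sets are arrays that grow by doubling. Their total current capacity is $O(\sigma)$, because a watcher sleeps in at most one of them. Allocate them by prefix sums from a sufficiently large area of $O(\sigma)$ words, and compact the area when it is full. Each compaction is paid for by the $\Omega(\sigma)$ words requested since the previous one. The total number of words requested is linear in the number of insertions. ∎

On a view, the work and depth grow by a factor $O(\log n)$.

**Corollary 5.** *$G$ can be trimmed in $O(n+m)$ expected work, $O((\alpha+1)\log^2n)$ depth and $O(n)$ space.*

*Proof.* Use the rule $\{v\}$ for each vertex, with all its outgoing edges marked. By Lemma 3, round $t$ performs peeling step $t$. ∎

## 4 Trimming an Indexed Acyclic Graph

In this section $F$ is an acyclic view with $N\le n$ vertices.

**Definition (Key).** A *key* for $F$ is a vertex labeling $\kappa$ by $O(\log n)$-bit integers such that $\kappa(u)\le\kappa(v)$ for every edge $(u,v)$. The graph $F[\kappa]$ keeps the edges whose ends have equal keys.

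We use two immediate facts.

- *Convexity:* every path of $F$ between two vertices of equal key lies in $F[\kappa]$.
- If $\kappa'$ is a key for $F[\kappa]$, then the lexicographically ordered pair $(\kappa,\kappa')$ is a key for $F$. We replace such pairs by their ranks.

A *query* consists of a key $\kappa$ and a vertex set $S$. A *forward* query asks for the descendants of $S$ in $F[\kappa]$. A *backward* query asks for its ancestors.

### 4.1 The Index

Let $k=\lceil\log_2n\rceil$ and $\lambda=\lceil c\ln n\rceil$, where $c$ is a large constant. Let $L\ge0$ be the least even integer with $2\lambda k^L\ge n$. Put

$$s_i=2\lambda k^{L-i}\quad(0\le i\le L),\qquad \ell=\lambda(4k+1).$$

We define keys $\kappa_0,\dots,\kappa_L$, starting with $\kappa_0=0$. Write $F_i=F[\kappa_i]$, and let $\mathrm{Anc}_i(v)$ and $\mathrm{Des}_i(v)$ be the ancestors and descendants of $v$ in $F_i$.

For $i<L$, the set $R_i$ of *pivots* contains each vertex independently with probability $2\lambda/s_{i+1}$. Define

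$$A_i(v)=R_i\cap \mathrm{Anc}_i(v),\qquad D_i(v)=R_i\cap \mathrm{Des}_i(v),$$

$$a_i(v)=\lfloor |A_i(v)|/\lambda\rfloor,\qquad d_i(v)=\lfloor |D_i(v)|/\lambda\rfloor,\qquad \kappa_{i+1}=(\kappa_i,\;a_i-d_i).$$

Along an edge of $F_i$, the value $a_i$ cannot decrease and $d_i$ cannot increase. Hence $\kappa_{i+1}$ is a key, and $F_{i+1}\subseteq F_i$.

The *index* consists of these keys and of the lists $A_i(v)$ and $D_i(v)$. The increasing sampling rates follow [5]. Classifying vertices by their numbers of sampled ancestors and descendants follows Bernstein and Chechik [10].

**Definition (Good Index).** The index is *good* if, for every $i<L$ and all vertices $u,v$, each set $X$ among

$$\mathrm{Anc}_i(v),\quad \mathrm{Des}_i(v),\quad \mathrm{Anc}_i(v)\setminus \mathrm{Anc}_i(u),\quad \mathrm{Des}_i(u)\setminus \mathrm{Des}_i(v),\quad \mathrm{Des}_i(u)\cap \mathrm{Anc}_i(v)$$

satisfies

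$$|X\cap R_i|<\lambda\ \Longrightarrow\ |X|<s_{i+1},\tag{1}$$

$$|X\cap R_i|\le\lambda\,(1+4|X|/s_{i+1}).\tag{2}$$

**Lemma 6.** *The index is good with high probability.*

*Proof.* The $O(n^2)$ sets at level $i$ depend only on $R_0,\dots,R_{i-1}$. Given these samples, $Y=|X\cap R_i|$ is binomial with mean $\mu=2\lambda|X|/s_{i+1}$. If $|X|\ge s_{i+1}$, the Chernoff bound gives $\Pr[Y<\lambda]\le e^{-\lambda/4}$. Also $\mathbb E[2^Y]\le e^\mu$, so Markov's inequality gives $\Pr[Y>2\mu+\lambda]\le2^{-\lambda}$. A union bound completes the proof. ∎

**Lemma 7.** *A good index has the following properties.*

*(a) If $u$ reaches $v$ in $F_{i+1}$, then $\mathrm{Anc}_i(v)\setminus \mathrm{Anc}_i(u)$ and $\mathrm{Des}_i(u)\setminus \mathrm{Des}_i(v)$ each have fewer than $s_{i+1}$ vertices.*

*(b) The sets $\mathrm{Anc}_i(v)$ and $\mathrm{Des}_i(v)$ have at most $s_i$ vertices.*

*(c) Every list has at most $\ell$ entries.*

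*Proof.* (a) The two vertices have equal values of $a_i-d_i$. By monotonicity, they have equal values of both $a_i$ and $d_i$. Their lists are nested and therefore differ in fewer than $\lambda$ pivots. Apply (1).

(b) The case $i=0$ holds because $s_0\ge n$. For level $i+1$, choose a source $u$ of $F_{i+1}$ that reaches $v$ there. A vertex in $\mathrm{Anc}_{i+1}(v)\cap \mathrm{Anc}_i(u)$ reaches $u$ in $F_{i+1}$ by convexity, so it equals $u$. Therefore

$$\mathrm{Anc}_{i+1}(v)\subseteq\{u\}\cup(\mathrm{Anc}_i(v)\setminus \mathrm{Anc}_i(u)),$$

and (a) gives the bound. Descendants are symmetric.

(c) Combine (b) with (2). ∎

The *$i$-pieces* of a path are its maximal subpaths of constant $\kappa_i$. Two levels of the index reduce $s_i$ by a factor $k^2$. The next lemma shows that they cut a path into only $O(k)$ pieces, unless some pivot lies between its ends. It is a counterpart, valid for all paths at once, of the expectation bound for a fixed path in [5].

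**Lemma 8 (Crossing).** *Let the index be good and let $i\le L-2$. Suppose that $I=\mathrm{Des}_i(z)\cap \mathrm{Anc}_i(v)$ contains no vertex of $R_i$. Then every path from $z$ to $v$ in $F_i$ has at most $80k$ $(i+2)$-pieces.*

*Proof.* Put $\theta=s_{i+1}$. By (1), $|I|<\theta$. Let the $(i+1)$-pieces of the path, in order, have first vertices $z_1,\dots,z_t$ and last vertices $v_1,\dots,v_t$. The integer $a_i-d_i$ increases from each piece to the next, so

$$t\le1+a_i(v)+d_i(z)\le8k+3.$$

The sets $U_j=\mathrm{Des}_{i+1}(z_j)$ have different keys $\kappa_{i+1}$ and are therefore disjoint. Let $U$ be their union. There are at least $|U|^2/2$ ordered pairs $(u,u')$ with $u\in U_j$, $u'\in U_{j'}$ and $j\le j'$. Each such pair has $u'\in \mathrm{Des}_i(z_j)$ and falls into one of three cases, where reachability refers to $F_i$.

- *$u$ does not reach $u'$.* Then $u'\in \mathrm{Des}_i(z_j)\setminus \mathrm{Des}_i(u)$. By Lemma 7(a), each $u$ has fewer than $\theta$ such partners.
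- *$u$ reaches $u'$ but not $z_{j'}$.* Then $u\in \mathrm{Anc}_i(u')\setminus \mathrm{Anc}_i(z_{j'})$. By Lemma 7(a), each $u'$ has fewer than $\theta$ such partners.
- *$u$ reaches $z_{j'}$.* Then $u\in I$, so there are fewer than $\theta$ choices of $u$.

Thus $|U|^2/2\le3\theta|U|$, which gives $\sum_j|\mathrm{Des}_{i+1}(z_j)|\le6\theta$. The same argument with all edges reversed gives $\sum_j|\mathrm{Anc}_{i+1}(v_j)|\le6\theta$.

The $j$-th piece splits into at most $1+a_{i+1}(v_j)+d_{i+1}(z_j)$ pieces at level $i+2$. By (2), the total is at most

$$\sum_{j=1}^t\left(3+\frac{4\,(|\mathrm{Anc}_{i+1}(v_j)|+|\mathrm{Des}_{i+1}(z_j)|)}{s_{i+2}}\right)\le3(8k+3)+48k\le80k.\qquad∎$$

### 4.2 The Query Algorithm

Fix a query $(\kappa,S)$. For every vertex $z$, define

$$T_i(z)=\{v\in \mathrm{Des}_i(z):\kappa(v)=\kappa(z)\}.$$

By convexity, $z$ reaches all these vertices in $F[\kappa]$. For any set $T$, we mark the edges of $F[\kappa]$ that leave $T$, and call their heads the exits of $T$. If $(u,w)$ is an edge of $F[\kappa]$ with $u\in T_i(z)$, then

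$$w\text{ is an exit of }T_i(z)\iff\kappa_i(w)>\kappa_i(z).\tag{3}$$

Indeed, $\kappa_i(w)\ge\kappa_i(u)=\kappa_i(z)$, and equality holds exactly when $w\in T_i(z)$. So the marking test takes constant time.

**Algorithm 2: Queries**

*Forward.* Take the shortcut edges $(x,v)$ for $x\in A_i(v)$ and $(v,x)$ for $x\in D_i(v)$, over all $i$ and $v$. Add to $F[\kappa]$ those whose ends have equal $\kappa$. Run a breadth-first search from $S$.

*Backward.* Run Algorithm 1 with the following rules, and return the vertices that stay live:

- $\{v\}$, for every $v\notin S$;
- $T_i(x)$, for every even $i<L$ and every $x\in R_i$ with $T_i(x)\cap S=\emptyset$.

#### Correctness

Let $Z$ be the set of vertices that cannot reach $S$ in $F[\kappa]$.

**Theorem 9 (Soundness and Completeness).** *Algorithm 2 answers both queries correctly, whether or not the index is good.*

*Proof.* By convexity, each retained shortcut represents a path of $F[\kappa]$. This proves the forward case.

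In the backward case, the dead set always avoids $S$ and is closed under successors in $F[\kappa]$. It is therefore contained in $Z$. The set $Z$ is itself closed under successors, and $F$ is acyclic. So while $Z$ has a live vertex, it has one with no live successor, and the singleton rule of that vertex fires. Hence all of $Z$ dies. ∎

#### Complexities

Put $h_L=s_L$, put $h_i=81k\,h_{i+2}$ for even $i<L$, and let $H=h_0$. Since $k^L\le k^2n$ and $L=O(\log n/\log\log n)$,

$$H=2\lambda\,9^Lk^{L/2}\le n^{1/2+O(1/\log\log n)}.$$

**Theorem 10.** *If every list has at most $\ell$ entries, a query takes $\tilde O(n+m)$ work and $\tilde O(N)$ space in addition to the view. If the index is good, the depth is $\tilde O(H)$.*

*Proof.* The shortcuts and rules are obtained by sorting the list entries, since $v\in T_i(x)$ means that $x\in A_i(v)$ and $\kappa(v)=\kappa(x)$. There are at most $2NL\ell$ shortcuts, and each vertex belongs to at most $1+L\ell$ rules. Scans and Lemma 4 give the work and space bounds, with polylogarithmic depth per round. It remains to bound the number of rounds for a good index.

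*Forward queries.* We show by downward induction on even $i$ that every $v\in T_i(z)$ is reached from $z$ by a path of at most $h_i$ vertices in the augmented graph. For $i=L$, this follows from Lemma 7(b).

Let $i<L$. If $\mathrm{Des}_i(z)\cap \mathrm{Anc}_i(v)$ contains a pivot of $R_i$, that pivot has key $\kappa(z)$, and two shortcuts suffice. Otherwise, take a path from $z$ to $v$ in $F_i$. By Lemma 8 it has at most $80k$ $(i+2)$-pieces, and each can be replaced by a path of at most $h_{i+2}$ vertices. The case $i=0$ shows that the search ends within $H$ rounds.

*Backward queries.* For $z\in Z$, let $t(z)$ be the round in which $z$ dies. The members and exits of $T_i(z)$ all lie in $Z$. We prove the following by downward induction on even $i$.

> If $z\in Z$, $\tau\ge0$, and every exit of $T_i(z)$ is dead by round $\tau$, then $t(z)\le\tau+h_i$.

For $i=L$, the set $T_L(z)$ is acyclic and has at most $s_L$ vertices. After round $\tau$, singleton rules kill at least one of its live vertices per round, as long as any remain.

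Let $i<L$, and consider any $x\in R_i\cap T_i(z)$. Then $T_i(x)\subseteq T_i(z)\subseteq Z$, so $T_i(x)$ is a rule. By (3), its exits are exits of $T_i(z)$. Lemma 3 now gives

$$\text{all of }T_i(x)\text{ is dead by round }\tau+1,\quad\text{for every }x\in R_i\cap T_i(z).\tag{4}$$

Define a sequence in $T_i(z)$, starting with $z_1=z$. If all exits of $T_{i+2}(z_j)$ are dead by round $\tau+1$, stop. Otherwise let $z_{j+1}$ be an exit of $T_{i+2}(z_j)$ that dies last.

The vertex $z_{j+1}$ is the head of an edge of $F[\kappa]$ from $T_{i+2}(z_j)\subseteq T_i(z)$. It dies too late to be an exit of $T_i(z)$, so it belongs to $T_i(z)$. By convexity, $z_j$ reaches $z_{j+1}$ in $F_i$. By (3), $\kappa_{i+2}(z_{j+1})>\kappa_{i+2}(z_j)$. The sequence therefore ends at some $z_r$, and the induction hypothesis gives

$$t(z_j)\le t(z_{j+1})+h_{i+2}\quad(j<r),\qquad t(z_r)\le\tau+1+h_{i+2}.$$

We claim that $r\le80k$. Suppose $r\ge2$, so that $t(z_r)>\tau+1$. A pivot $x\in R_i$ in $\mathrm{Des}_i(z)\cap \mathrm{Anc}_i(z_r)$ would satisfy $x\in T_i(z)$ and $z_r\in T_i(x)$, by convexity. This contradicts (4). Hence Lemma 8 applies to a path of $F_i$ from $z_1$ to $z_r$ through all the $z_j$. That path has at least $r$ $(i+2)$-pieces, which proves the claim.

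Summing the inequalities gives $t(z)\le\tau+1+80k\,h_{i+2}\le\tau+h_i$, which completes the induction. Finally, $T_0(z)$ has no exits. Taking $i=0$ and $\tau=0$ shows that all of $Z$ is dead by round $H$. ∎

## 5 Acyclic Graphs with a Given Order

We now construct the index and reduce the space to $O(n)$.

**Definition (Propagation).** Each vertex is given a nonnegative $O(\log n)$-bit value. *Forward propagation* computes, for each vertex, the minimum value among its ancestors. *Backward propagation* computes the minimum among its descendants.

### 5.1 Building the Index from Queries

**Lemma 11.** *Either propagation in $F[\kappa]$ reduces to $O(\log n)$ queries on $F$.*

*Proof.* We determine the answers bit by bit, starting with the most significant. Let $p(v)$ be the prefix already known at $v$. Forward answers cannot increase along an edge of $F[\kappa]$, so $\kappa'=(\kappa,-p)$ is a key. Let $S$ consist of the vertices $x$ whose own value begins with $p(x)$ followed by $0$.

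If $S$ reaches $v$ in $F[\kappa']$, the next bit at $v$ is $0$. Conversely, suppose that this bit is $0$, and let $x$ be an ancestor attaining the minimum for $v$. The answer at $x$ is then its own value. So $x\in S$ and $\kappa'(x)=\kappa'(v)$, and $x$ reaches $v$ in $F[\kappa']$.

One forward query therefore determines the next bit everywhere. Backward propagation uses backward queries with the key $(\kappa,p)$. ∎

**Lemma 12.** *Given a procedure that answers queries on $F$, one can construct an index of $F$ with lists of length at most $\ell$ in $\tilde O(N)$ additional space. With high probability, the index is good, and the construction uses $\tilde O(1)$ queries, $\tilde O(n+m)$ further work and $\tilde O(1)$ further depth.*

*Proof.* Draw all sets $R_i$ and process the levels in order. At level $i$ the key $\kappa_i$ is known. Give the pivots random ranks, give all other vertices a larger value, and propagate in $F_i$ in both directions. As in Cohen's method [11], each vertex learns a uniformly random member of each of its nonempty lists. Repeat this $\ell\lambda$ times and keep the distinct members found.

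Then check that each pivot belongs to its own two lists. Also check, by a scan, that the collected lists satisfy $A_i(u)\subseteq A_i(v)$ and $D_i(v)\subseteq D_i(u)$ on every edge $(u,v)$ of $F_i$. Only true members are collected, so passing these checks proves that the lists are exact. We can then compute $\kappa_{i+1}$. If a check fails or a list exceeds $\ell$ entries, restart the whole construction with fresh samples.

By Lemma 6, the first samples define a good index with high probability. Its lists have at most $\ell$ members, so each member is missed with probability at most $(1-1/\ell)^{\ell\lambda}\le e^{-\lambda}$. By a union bound, the first attempt succeeds with high probability. ∎

### 5.2 The Propagation Algorithm

Queries need an index, and Lemma 12 needs queries. A topological order breaks this circle.

**Theorem 13.** *Given an acyclic view and a topological order of it, either propagation can be computed in $O(n)$ space, always correctly. With high probability it takes $\tilde O(n+m)$ work and $\tilde O(H)$ depth.*

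*Proof.* First allow $\tilde O(N)$ additional space for a view $F$ with $N$ vertices. Number the vertices $0,\dots,N-1$ in topological order. Let $F^{(j)}$ keep the edges $(u,v)$ with $\lfloor u/2^j\rfloor=\lfloor v/2^j\rfloor$. The graph $F^{(0)}$ has no edges, so its queries are trivial.

Suppose that we can answer queries on $F^{(j-1)}$. Every key $\kappa$ for $F^{(j)}$ is a key for $F^{(j-1)}$, and every path of $F^{(j)}$ has at most one edge outside $F^{(j-1)}$. So we answer a query on $F^{(j)}$ in three steps.

1. Answer it on $F^{(j-1)}$.
2. By one scan, add the vertices that are one edge of $F^{(j)}[\kappa]$ away from the result, in the direction of the query.
3. Query $F^{(j-1)}$ again with the enlarged set.

Using this procedure, build an index of $F^{(j)}$ by Lemma 12. Then discard the previous index, and answer later queries on $F^{(j)}$ by Algorithm 2. The costs of the stages therefore add. After $\lceil\log_2N\rceil$ stages we have an index of $F$, and Lemma 11 performs the propagation. Theorems 9 and 10 give correctness and the stated work and depth. At most two indexes exist at a time, so the additional space is $O(\beta N)$ for some integer $\beta=\log^{O(1)}n$.

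To obtain $O(n)$ space, cut the given order into at most $\beta$ intervals of at most $\lceil n/\beta\rceil$ vertices. For forward propagation, process the intervals from first to last. In the current interval, first replace each value by the minimum of itself and the final answers of its predecessors in earlier intervals. This takes $O(\log n)$ scans of the whole view. Then apply the procedure above to the subgraph induced by the interval. A path never returns to an earlier interval, so the resulting answers are final.

Backward propagation processes the intervals from last to first and uses successors. In both cases the working space is reused, and the work and depth grow by a factor of at most $O(\beta)$. ∎

## 6 Trimming General Graphs

### 6.1 The Ordering Algorithm

We maintain a partition of $V$ into *groups*, each contained in an SCC, and a linear order $\pi$ of the groups. Initially the groups are single vertices in any order. Let $C$ be the view obtained by contracting the groups and blanking the edges inside them. Since the members of a group reach each other in $G$, this contraction preserves reachability.

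An edge between groups is *forward* if it agrees with $\pi$, and *backward* otherwise. Give forward edges length $0$ and backward edges length $1$. We repeat the following phase until a scan finds no backward edge. Lengths stay fixed during a phase. Let

$$J=\lceil\log_{4/3}(4n)\rceil,\qquad\rho=\lceil8J\ln n\rceil.$$

**Algorithm 3: One Phase**

1. Start with an ordered partition of the vertices of $C$ that has a single, unfrozen, *class*.
2. For $j=1,\dots,J$:
   - (a) Let $C_j$ be the disjoint union of the subgraphs induced by the unfrozen classes. Give its vertices fresh random ranks. Choose $r_j$ uniformly from $\{(J-j)\rho+1,\dots,(J-j+1)\rho\}$.
   - (b) With distances taken in $C_j$, write $\mathrm{In}_r(v)=\{x:\mathrm{dist}(x,v)\le r\}$ and $\mathrm{Out}_r(v)=\{x:\mathrm{dist}(v,x)\le r\}$. For each $v$, compute the least rank $f(v)$ in $\mathrm{In}_{r_j}(v)$ and the least rank $g(v)$ in $\mathrm{Out}_{r_j}(v)$.
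   - (c) Replace each unfrozen class by its subclasses of equal $(-f,g)$, in increasing lexicographic order. Freeze the subclasses with $f=g$.
3. Merge each frozen class into one group. Order the groups by their classes, keeping the order $\pi$ inside unfrozen classes.

Random ranks with a random radius come from Călinescu, Karloff and Rabani [12]. Splitting by the ancestors and descendants of a pivot is the forward-backward method [13].

#### Correctness

**Lemma 14.** *After a phase, every group is still contained in an SCC. An edge of $G$ that was not backward before the phase is not backward after it.*

*Proof.* All members of a frozen class reach, and are reached from, the vertex whose rank was their common value $f=g$. So they lie in one SCC.

Edges inside a group stay inside a group. A forward edge $(u,v)$ of $C_j$ has length $0$, so $f(u)\ge f(v)$ and $g(u)\le g(v)$. Hence a split never places $u$ after $v$. If the two ends are never separated, they are merged or keep their old order. ∎

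#### Complexities

**Lemma 15.** *A backward edge is still backward after a phase with probability at most $1/2$.*

*Proof.* A backward edge $(u,v)$ stays backward only if some split places $u$ after $v$, or if $v$ is never frozen. We show that each event has probability at most $1/4$.

*A split places $u$ after $v$.* Fix the history before step $j$, and suppose that the edge belongs to $C_j$. The event requires $f(u)<f(v)$ or $g(v)<g(u)$.

Suppose $r_j=r$. Since $\mathrm{In}_{r-1}(u)\subseteq \mathrm{In}_r(v)$, the first inequality requires the vertex of least rank in $\mathrm{In}_r(u)$ to lie outside $\mathrm{In}_{r-1}(u)$. With $b_r=|\mathrm{In}_r(u)|$, this has probability

$$1-b_{r-1}/b_r\le\ln(b_r/b_{r-1}).$$

The sum over $r$ telescopes, so the average over the $\rho$ radii is at most $(\ln n)/\rho$. The second inequality is handled in the same way, using $\mathrm{Out}_{r-1}(v)\subseteq \mathrm{Out}_r(u)$. Over all steps, the probability is at most $2J(\ln n)/\rho\le1/4$.

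*The vertex $v$ is never frozen.* We use a pair count of the kind used by Fineman [4]. Fix the history and the radius $r=r_j$, and suppose that $v$ is unfrozen. Let $B=\mathrm{In}_r(v)\cup \mathrm{Out}_r(v)$. Let $Y_j$ be the number of members of $B$ in the class of $v$ after step $j$. Set $Y_j=0$ instead if $v$ is frozen by then.

Divide $B$ into $B^-$ (only in $\mathrm{In}_r(v)$), $B^+$ (only in $\mathrm{Out}_r(v)$) and $B^0$ (in both), of sizes $p$, $q$ and $e$. The member $x$ of least rank is uniform in $B$. If $x\in B^0$, then $v$ is frozen.

If $x\in B^-$, then $f(v)$ is the rank of $x$, and $g(v)$ is larger. Every $y$ in the new class of $v$ therefore satisfies

$$\mathrm{dist}(x,y)\le r<\mathrm{dist}(y,x).$$

This relation is asymmetric. So it holds for at most $p^2/2+p(q+e)$ pairs $(x,y)\in B^-\times B$. The case $x\in B^+$ is symmetric, and thus

$$\mathbb E[Y_j]\le\frac{(p+q)^2/2+pq+(p+q)e}{|B|}\le\frac34|B|.$$

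The radii decrease and the graphs $C_j$ shrink. Hence, if $v$ is still unfrozen, its set $B$ in step $j+1$ has at most $Y_j$ members. It follows that $\mathbb E[Y_J]\le(3/4)^Jn\le1/4$. If $v$ is never frozen, then $Y_J\ge1$, so Markov's inequality completes the proof. ∎

### 6.2 Proofs of the Main Theorems

*Proof of Theorem 2.* The forward edges of $C_j$ form an acyclic view with the known topological order $\pi$. Propagating the ranks forward in this view gives the least rank in each $\mathrm{In}_0(v)$.

Suppose that we know the least rank in each $\mathrm{In}_r(v)$. Simultaneously replace the value of each vertex by the minimum of its own value and the values at the tails of its incoming backward edges. This takes $O(\log n)$ scans. Propagating again gives the least rank in each $\mathrm{In}_{r+1}(v)$.

Thus $f$ takes at most $J\rho+1=O(\log^3n)$ applications of Theorem 13. The function $g$ is computed in the same way, using outgoing edges and backward propagation. A phase has $J$ steps and stores $O(1)$ labels per vertex.

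By Lemmas 14 and 15, the expected number of backward edges after $t$ phases is at most $m2^{-t}$. With high probability, none remains after $O(\log n)$ phases, that is, after $O(\log^5n)$ applications of Theorem 13. A union bound gives $\tilde O(n+m)$ work and $\tilde O(H)\le n^{1/2+O(1/\log\log n)}$ depth. The space is always $O(n)$.

When the algorithm stops, all edges between groups are forward, so no closed walk visits two groups. Each group is contained in an SCC by Lemma 14. Hence the groups are exactly the SCCs, and $\pi$ is a topological order of them.

Finally, given $S\subseteq V$, assign value $0$ to the groups that meet $S$ and value $1$ to the others. Forward and backward propagation in $C$ give the descendants and ancestors of $S$. ∎

*Proof of Theorem 1.* Run the algorithm of Corollary 5 for at most $\lfloor\sqrt n\rfloor+1$ rounds. If $\alpha\le\sqrt n$, it finishes, which proves (b). By Lemma 4, this attempt always costs $\tilde O(n+m)$ work and $\tilde O(\sqrt n)$ depth.

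If it does not finish, compute the SCCs by Theorem 2. An SCC contains a cycle exactly when some edge has both ends in it, so one scan identifies these SCCs. Their ancestors are the vertices of the trimmed graph, and Theorem 2 finds them. This proves (a). ∎

## 7 Related Work

### 7.1 Parallel Reachability and SCC Decomposition

Spencer [14] gave trade-offs between work and depth for topological sorting and SCCs. Fineman [4] obtained near-linear work with depth $\tilde O(n^{2/3})$ for reachability, and Jambulapati, Liu and Sidford [5] reduced the depth to $n^{1/2+o(1)}$. Our forward query is a variant of their shortcut method. The backward query, by trimming sets, is what removes the need for predecessors.

Ashvinkumar, Bernstein, Probst Gutenberg and Saranurak [6] obtain smaller depth on dense graphs using $\tilde O(m)$ shortcuts. Kogan and Parter [15] study polylogarithmic depth with larger work bounds. We do not improve these results when space is unrestricted. In particular, for $m=\tilde O(n)$ the earlier near-linear-work algorithms already use $\tilde O(n)$ space. Our saving over them grows with $m/n$.

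Haeupler, Jiang and Saranurak [16] reduce parallel distance and flow problems to acyclic graphs with a given order, with $m^{o(1)}$ overhead. Section 6 has a similar purpose for reachability, with polylogarithmic overhead and $O(n)$ space. A phase resembles a directed low-diameter decomposition [17], in which an edge is cut with probability at most proportional to its length.

### 7.2 Graph Algorithms with Limited Memory

Dhulipala et al. [18] develop parallel algorithms for a read-only graph with writable memory proportional to $n$. Our setting is similar, with the added restriction that only outgoing edges are available.

Ghosh and Janfaza [8] use the sampling hierarchy of [5] to compute SCCs and topological orders in streams. Their model lacks random access, so their results and ours are incomparable. With indexed access, our algorithm reads only $\tilde O(n+m)$ entries in total, with high probability.

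## 8 Conclusions

Applying the AC-6 support technique to sets of vertices allows trimming to finish in far fewer than $\alpha$ steps when $\alpha$ is large. With randomization and a polylogarithmic increase in work, the worst-case depth falls from $\Omega(n)$ to $n^{1/2+o(1)}$. The space remains $O(n)$, and no reverse edges are needed. The same bounds hold for SCC decomposition.

We leave two questions open. Can depth $n^{1-\Omega(1)}$ be achieved on all graphs with exactly $O(n+m)$ work? Can the depth be reduced polynomially below $\sqrt n$ with near-linear work, $O(n)$ space and successor access alone?
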